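\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eb}{\epsilon_{bias}}
\newcommand{\ea}{\epsilon_{approx}}

\title{No Critic Estimates Needed: A Short Proof of the\\ Last-Iterate Global Bound for Neural Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur, Bedi, Wang and Aggarwal (2024) bound the last-iterate optimality gap of an actor-critic algorithm with multi-layer networks, Markovian sampling and continuous spaces, and deduce a sample complexity of $\tO(\epsilon^{-3})$. Their assumptions are imposed on a parameter set $\Lambda\subset\R^d$. We give a short, self-contained proof of their theorem that never estimates the error of the critic. For $\Lambda=\R^d$, a recent preprint has shown that such assumptions already place every policy within the bias term of the optimum. That statement is false for general $\Lambda$. Our new step is that the algorithm can, with positive probability, move toward any prescribed point, so a set containing its iterates must be dense. The bound follows almost surely, with explicit constants and without five of its seven terms. It also holds for the initial policy, so it is not evidence that the algorithm learns.
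\end{abstract}

\section{Introduction}

Actor-critic (AC) methods alternate between fitting an action-value function and using it to update a policy. Gaur et al.\ \cite{gaur} stated a guarantee for such a method that combines multi-layer networks, Markovian data, continuous spaces, the last iterate and global optimality. Their proof unrolls a step-size recursion, propagates Bellman errors, and splits each of these errors into four parts. It imports gradient domination, smoothness of the return, Rademacher bounds for Markov chains, and the analysis of deep networks in \cite{fu}.

A shortcut is known when the assumptions hold on all of $\R^d$, because every policy is then already near-optimal \cite{beyond}. The theorem of \cite{gaur}, however, only places its assumptions on a set $\Lambda\subset\R^d$. On a proper subset they can hold with no bias while some policies are far from optimal (Remark \ref{rem:example}). This leads to the question:

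\begin{center}
\emph{Is there an elementary proof of the theorem for an arbitrary parameter set?}
\end{center}

We give one. Our contributions are the following.
\begin{itemize}
\item We show that, once the batch size exceeds a constant, any set $\Lambda$ that satisfies the assumptions and contains the iterates is dense in $\R^d$. The only fact needed about the critic is that its values on the batch can be positive and comparable.
\item We deduce the theorem of \cite{gaur} for the unmodified algorithm, in a stronger almost sure form. The deduction uses a local version of the observation of \cite{beyond}, proved by a single maximization. Nothing beyond elementary analysis and probability is quoted.
\end{itemize}
For $\Lambda=\R^d$ the density step is unnecessary, and we claim no new idea over \cite{beyond}. For general $\Lambda$, the only earlier argument we know is the original one. Table \ref{tab} compares the three.

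\begin{table}[ht]
\centering
\caption{Routes to the last-iterate bound.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Reference & General $\Lambda$ & Estimates the critic error & Uses mixing\\ \hline
Gaur et al.\ \cite{gaur} & yes & yes & yes\\
Consequence of \cite{beyond} & no & no & no\\
\textbf{This work} & yes & no & no\\ \hline
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Policy Gradient:} Global guarantees for general policy classes rest on the performance difference identity \cite{kl} and on the transferred approximation error \cite{agarwal}. Ding et al.\ \cite{ding} combined these with Fisher non-degeneracy to obtain weak gradient domination. Lemma \ref{lem:dom} and its proof are theirs. Last-iterate rates based on it appear in \cite{yuan,fat}.

\medskip\noindent
\textbf{Actor Critic:} Fu et al.\ \cite{fu} analyze deep critics by linearizing them at initialization, and \cite{gaur} applies that analysis to a replay buffer. The proof in \cite{gaur} also invokes two conditions absent from its theorem: a bounded density ratio (Appendix C there) and an inverse Lipschitz bound on the critic loss (Appendix D.3 there). We need neither. Ganesh et al.\ \cite{ganesh} later obtained $\tO(\epsilon^{-2})$ for a different algorithm.

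\medskip\noindent
\textbf{Strength of the Assumptions:} The closest work is \cite{beyond}. It shows that uniform Fisher non-degeneracy and a uniformly bounded transferred error put every policy, including the initial one, within the approximation bound of the optimum. This is the case $R=\infty$ of Lemma \ref{lem:ball}. Our proof of that lemma is a finite-dimensional form of Ekeland's penalization argument \cite{ekeland}.

\medskip\noindent
\textbf{Reachability:} Steering a random recursion along a path of positive probability is a standard way to prove irreducibility of Markov chains \cite{mt}. Here we use it to determine which sets can contain the iterates of an AC method.

\section{Problem Formulation}

The setting is that of \cite{gaur}. The MDP has bounded measurable state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, reward $r\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial state law $\nu$. Write $x=(s,a)$. A policy $\pi$ generates a trajectory $x_0,x_1,\dots$ with $s_0\sim\nu$. Its value functions are $V^\pi$ and $Q^\pi$, its advantage is $A^\pi=Q^\pi-V^\pi$, and its visitation law is
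\[
d^\pi_\nu=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathrm{Law}(x_i).
\]
For policies $\pi_\lambda$ with $\lambda\in\Lambda\subset\R^d$, put $J(\lambda)=\E_{s\sim\nu}V^{\pi_\lambda}(s)$. Let $J^*$ be the return of the optimal policy $\pi^*$. Then $0\le J(\lambda)\le J^*\le(1-\gamma)^{-1}$ for every parameter, including the best one $\lambda^*$.

\medskip\noindent
\textbf{Neural Network Parametrization.} The actor of \cite{gaur} is a Gaussian on $\mathcal A$ whose mean and variance are smooth networks. We use only the following properties of such a policy.
\begin{itemize}
\item The density $\pi_\lambda(a|s)$ is positive and continuously differentiable in $\lambda$ on a neighbourhood of the closure $\overline\Lambda$.
\item The score $\psi_\lambda(s,a)=\nabla_\lambda\log\pi_\lambda(a|s)$ has mean zero under $\pi_\lambda(\cdot|s)$.
\item A sampled pair $(s,a)$ is almost surely not the zero vector. This is needed only for ReLU critics.
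\end{itemize}
The critic has width $m\ge2$, depth $D\ge2$ and parameter $\theta=(W_1,\dots,W_{D-1},b)$:
\[
x^{(0)}=x,\qquad x^{(h)}=m^{-1/2}\sigma(W_h^\top x^{(h-1)}),\qquad Q_\theta(x)=m^{-1/2}\sigma(b^\top x^{(D-1)}).
\]
Here $\sigma$ is either of the activations named in \cite{gaur}, the sigmoid or the ReLU. (For $m=1$ the width term makes their bound \eqref{eq:orig} trivial.)

\section{Actor Critic Algorithm}

We restate Algorithm 1 of \cite{gaur}. The number of target updates, called $J$ there, is called $N$ here.

\medskip\noindent
\textbf{Algorithm 1.} Given $\lambda_1\in\Lambda$, integers $n,N,L\ge1$ and step sizes $\alpha,\beta'>0$, repeat for $k=1,\dots,K$:
\begin{enumerate}
\item Follow $\pi_{\lambda_k}$ from $s_0\sim\nu$ and store the batch $(x_i,r(x_i),s_{i+1})$, $0\le i<n$.
\item For each pass $j=1,\dots,N$:
\begin{enumerate}
\item Draw $\theta_0$ with independent entries, standard Gaussian in each $W_h$ and uniform on $(-1,1)$ in $b$. Let $\Gamma$ be the projection onto $\Theta'=\{\theta:\|W_h-W_h^0\|\le(1-\gamma)^{-1}\text{ for all }h\}$.
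\item For $l=1,\dots,L$, draw a stored tuple $(x,r,s')$ uniformly and $a'\sim\pi_{\lambda_k}(\cdot|s')$. Set
\[
y_l=r+\gamma Q_{k,j-1}(s',a'),\qquad
\theta_l=\Gamma\big(\theta_{l-1}+\beta'(y_l-Q_{\theta_{l-1}}(x))\nabla Q_{\theta_{l-1}}(x)\big).
\]
\item Let $Q_{k,j}$ be the network with parameter $\frac1L\sum_{l=1}^L\theta_l$.
\end{enumerate}
\item Set $d_k=\frac1n\sum_{i<n}\psi_{\lambda_k}(x_i)Q_{k,N}(x_i)$ and $\lambda_{k+1}=\lambda_k+\frac{\alpha}{k}\,d_k/\|d_k\|$.
\end{enumerate}
Three details left open in \cite{gaur} do not affect the proof. The first target $Q_{k,0}$ may be zero or any critic network. The ReLU derivative at $0$ may be any fixed number. Any rule may be used when $d_k=0$.

The actor step has no projection. As in \cite{gaur}, it is therefore understood that
\begin{equation}\label{eq:in}
\text{for every horizon $K$, the iterates lie in $\Lambda$ almost surely.}
\end{equation}
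Their theorem presupposes this. The set $\Lambda$ is fixed before the horizon is chosen, $\pi_{\lambda_t}$ must belong to the policy class for every $t$, and their proof applies the assumptions at every iterate. Our proof uses \eqref{eq:in} in an essential way.

\section{Theoretical Analysis: Global Convergence}

\subsection{Assumptions}

These are the four assumptions of \cite{gaur}. Each is required for all $\lambda,\lambda'\in\Lambda$.

\begin{assump}\label{a1}
There are $\beta\ge0$ and $M_g,\mu_f>0$ such that, for all $x$,
(i) $\|\psi_\lambda(x)-\psi_{\lambda'}(x)\|\le\beta\|\lambda-\lambda'\|$;
(ii) $\|\psi_\lambda(x)\|\le M_g$;
(iii) $F(\lambda):=\E_{d_\nu^{\pi_\lambda}}[\psi_\lambda\psi_\lambda^\top]\succeq\mu_fI$.
\end{assump}

\begin{assump}\label{a2}
From any initial state, the law of $x_i$ under $\pi_\lambda$ is within total variation $p\rho^i$ of its stationary law $\zeta_\nu^{\pi_\lambda}$, where $\rho<1$.
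\end{assump}

\begin{assump}\label{a3}
With $w^*(\lambda)=F(\lambda)^{-1}\nabla J(\lambda)$, we have
$\E_{d_\nu^{\pi^*}}\big(A^{\pi_\lambda}-(1-\gamma)w^*(\lambda)^\top\psi_\lambda\big)^2\le\eb$.
\end{assump}

\begin{assump}\label{a4}
For each critic $Q_\theta$, we have $\min_{\theta'\in\Theta'}\E_{\zeta_\nu^{\pi_\lambda}}(Q_{\theta'}-T^{\pi_\lambda}Q_\theta)^2\le\ea$, where $T^{\pi_\lambda}$ is the Bellman operator.
\end{assump}

Write $f$ for the part of the optimality gap that exceeds the bias:
\[
f(\lambda)=J^*-J(\lambda)-\frac{\sqrt{\eb}}{1-\gamma}\ \le\ \frac1{1-\gamma}.
\]

\begin{lemma}[Weak gradient domination \cite{ding}]\label{lem:dom}
For every $\lambda\in\Lambda$, $\ \|\nabla f(\lambda)\|\ge\frac{\mu_f}{M_g}f(\lambda)$.
\end{lemma}

\subsection{Main Result}

\begin{thm}\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold. Run Algorithm 1 with $\alpha=7/(2\sqrt\mu)$, where $\mu=\mu_f^2/(2M_g^2)$, and $\beta'=1/\sqrt L$. Then almost surely, for all $t\ge1$,
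\begin{equation}\label{eq:main}
J(\lambda^*)-J(\lambda_t)\ \le\ J^*-J(\lambda_t)\ \le\ \frac1{1-\gamma}\Big(\sqrt{\eb}+\frac{M_g^2}{\mu_f}\gamma^n\Big).
\end{equation}
In particular, Theorem 1 of \cite{gaur} holds:
\begin{equation}\label{eq:orig}
J(\lambda^*)-J(\lambda_t)\le\tO\Big(\frac1t+\frac1{\sqrt n}+\frac1{L^{1/4}}+m^{-\frac1{12}}D^{\frac72}+\gamma^N+\sqrt{\eb}+\sqrt{\ea}\Big).
\end{equation}
Thus $t=\tO(\epsilon^{-1})$, $n=\tO(\epsilon^{-2})$, $L=\tO(\epsilon^{-4})$ and $N=\tO(\log\frac1\epsilon)$ give accuracy $\epsilon$, up to the width, bias and approximation terms, with $tn=\tO(\epsilon^{-3})$ samples.
\end{thm}

Of the four assumptions, the proof uses only \ref{a1}(ii), \ref{a1}(iii) and \ref{a3}. It works for all $\alpha,\beta'>0$.

\begin{remark}[The assumptions alone do not suffice]\label{rem:example}
Take an initial state with actions $a\in\{0,1\}$ and reward $a$, followed by an absorbing state with reward $0$ and a fixed policy. At the initial state, play $1$ with probability $q=(1+e^{-\lambda})^{-1}$, where $\lambda\in\Lambda=[-1,1]$. Then $J=q$, $F=(1-\gamma)q(1-q)$, $w^*=(1-\gamma)^{-1}$ and $A^{\pi_\lambda}=\psi_\lambda$. With a sigmoid critic, all four assumptions hold with $\eb=0$ and $\ea=1/m$. Yet $J(1)-J(-1)>0.46$. A proof for general $\Lambda$ must therefore use something about the algorithm.
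\end{remark}

\section{Proof Sketch of Theorem \ref{thm}}

The argument has two stages. Both are carried out in full in the appendices.

\medskip\noindent
\textbf{The Parameter Set Is Dense:} Fix a direction $e$. The numbers $\langle e,\psi_{\lambda_k}(x_i)\rangle$ have conditional mean zero, and by Fisher non-degeneracy they do not all vanish almost surely. So with positive probability none is negative and one is positive. The critic can be positive on the whole batch, and then $d_k$ makes an acute angle with $e$. Compactness makes the angle uniform. Since $\sum1/k=\infty$ and $\sum1/k^2<\infty$, such steps can bring the iterates arbitrarily close to any point. By \eqref{eq:in}, $\Lambda$ is dense.

\medskip\noindent
\textbf{Upper Bounding the Performance Gap:} Wherever $f$ is positive, Lemma \ref{lem:dom} says that it grows at an exponential rate in some direction. If $\Lambda$ is dense, this growth never meets a boundary. As $f$ is bounded above, it cannot be positive anywhere.

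\section{Conclusions}

The last-iterate bound of \cite{gaur} follows from the zero mean of the score, the divergence of the harmonic series and gradient domination. The accuracy of the critic plays no part. Since \eqref{eq:main} holds at $t=1$, the theorem does not certify any improvement over the initial policy. Passing to a subset $\Lambda$ therefore does not avoid the degeneracy found in \cite{beyond}. We make no claim about a projected actor, or about runs conditioned to stay in $\Lambda$. Those are different statements and would need a different analysis.

\section*{Impact Statement}
This note is theoretical. It clarifies what one type of convergence guarantee says about a trained policy.

\appendix

\section{Supplementary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
Along a trajectory of $\pi^*$,
\[
\E A^{\pi_\lambda}(x_i)=\E\big[r(x_i)+\gamma V^{\pi_\lambda}(s_{i+1})-V^{\pi_\lambda}(s_i)\big].
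\]
Multiply by $\gamma^i$ and sum. The value terms telescope, and Assumption \ref{a3} with Cauchy--Schwarz gives
\[
J^*-J(\lambda)=\frac{\E_{d_\nu^{\pi^*}}A^{\pi_\lambda}}{1-\gamma}\le\frac{\sqrt{\eb}}{1-\gamma}+M_g\|w^*(\lambda)\|.
\]
Finally, $\|w^*(\lambda)\|\le\|\nabla J(\lambda)\|/\mu_f=\|\nabla f(\lambda)\|/\mu_f$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\overline\Lambda$ contains the closed ball $B$ of radius $R>0$ about $\lambda$, then
\[
f(\lambda)\le\frac{e^{-\mu_fR/M_g}}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
By continuity, $\|\psi_z\|\le M_g$ for all $z\in B$, and hence $\pi_z/\pi_\lambda\le e^{M_gR}$. Dominated convergence shows that the term $\gamma^i\E_z\,r(x_i)$ of $J(z)$ is continuous on $B$. In the interior it has the continuous gradient $\gamma^i\E_z[r(x_i)\sum_{j\le i}\psi_z(x_j)]$, of norm at most $(i+1)M_g\gamma^i$. Summing over $i$, we find that $f$ is continuous on $B$ and $C^1$ in its interior. So Lemma \ref{lem:dom} extends by continuity to the whole interior.

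We may assume $f(\lambda)>0$. Fix $0<\kappa<\mu_f/M_g$, and let $z$ maximize $f(z)e^{-\kappa\|z-\lambda\|}$ over $B$. Then $f(z)>0$. If $z$ were interior, we would have $f(z+h)\le f(z)e^{\kappa\|h\|}$ for all small $h$. This gives $\|\nabla f(z)\|\le\kappa f(z)$, contrary to Lemma \ref{lem:dom}. Hence $\|z-\lambda\|=R$, and
\[
f(\lambda)\le f(z)e^{-\kappa R}\le\frac{e^{-\kappa R}}{1-\gamma}.
\]
Let $\kappa\uparrow\mu_f/M_g$.
\end{proof}

\section{Supporting Lemmas}

The \emph{history} at iteration $k$ is everything generated before its batch is drawn.

\begin{lemma}[The critic can be positive]\label{lem:critic}
There is a function $\omega=\omega(x_0,\dots,x_{n-1})\in(0,1]$, the same for all $k$ and all histories, with the following property. Given the history and the batch, with positive probability there is $q>0$ such that
\begin{equation}\label{eq:pos}
\omega q\le Q_{k,N}(x_i)\le q\qquad\text{for all }i<n.
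\end{equation}
\end{lemma}

\begin{lemma}[The actor can advance in any direction]\label{lem:move}
Suppose $M_g^2\gamma^n<\mu_f$, and let $\Lambda_0\subset\Lambda$ be bounded. There is $c>0$ such that, for every $k$, every history with $\lambda_k\in\Lambda_0$ and every unit vector $e$, the event $\langle e,d_k\rangle>c\|d_k\|$ has positive conditional probability.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:proofs}.

\section{Proof of Theorem \ref{thm}}

\begin{proof}
If $M_g^2\gamma^n\ge\mu_f$, the right side of \eqref{eq:main} is at least $(1-\gamma)^{-1}$, and \eqref{eq:main} is immediate. So assume $M_g^2\gamma^n<\mu_f$.

We claim that $\overline\Lambda=\R^d$. Suppose instead that some $z$ has distance $\delta>0$ from $\Lambda$. Put $\delta_k=\|z-\lambda_k\|$, so that $\delta_k\ge\delta$ almost surely by \eqref{eq:in}. Take $c$ from Lemma \ref{lem:move} for
\[
\Lambda_0=\{\lambda\in\Lambda:\|z-\lambda\|^2\le\delta_1^2+2\alpha^2\}.
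\]
Call step $k$ \emph{good} if $\langle z-\lambda_k,d_k\rangle>c\,\delta_k\|d_k\|$. Expanding the square shows that a good step satisfies $\delta_{k+1}^2\le\delta_k^2-2c\delta\alpha/k+\alpha^2/k^2$. If the first $K$ steps are good, then
\begin{equation}\label{eq:steer}
0\le\delta_{K+1}^2\le\delta_1^2+2\alpha^2-2c\delta\alpha\sum_{k=1}^K\frac1k.
\end{equation}
In that case $\lambda_{K+1}\in\Lambda_0$, so by Lemma \ref{lem:move} step $K+1$ is good with positive conditional probability. By induction, \eqref{eq:steer} holds with positive probability for every $K$. But its right side is deterministic and tends to $-\infty$. This proves the claim.

Lemma \ref{lem:ball} now applies at every point with every $R$. Hence $f\le0$ everywhere, which gives \eqref{eq:main}. Finally,
\[
\gamma^n\le e^{-(1-\gamma)n}\le\big((1-\gamma)n\big)^{-1/2},
\]
and the other terms of \eqref{eq:orig} are nonnegative. So \eqref{eq:orig} and the sample complexity follow.
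\end{proof}

\begin{remark}[Other critics and a fixed horizon]
Steps of length at most $\alpha/k$ give $\|\lambda_t-\lambda_1\|\le\alpha(1+\ln t)$. Suppose $\Lambda$ contains the ball about $\lambda_1$ of radius $\alpha(1+\ln t)+(M_g/\mu_f)\ln t$. Then Lemma \ref{lem:ball} alone gives $J^*-J(\lambda_t)\le(\sqrt{\eb}+1/t)/(1-\gamma)$, for any critic and without \eqref{eq:in}.
\end{remark}

\section{Proof of Supporting Lemmas}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:critic}}

\begin{proof}
\emph{Sigmoid.} Here $\|x^{(D-1)}\|\le1$, every residual is at most $2$ in absolute value, and $\|\nabla_bQ_\theta\|\le1/4$. Each step therefore moves $b$ by at most $\beta'$, so $\|b\|\le\sqrt m+L\beta'$ throughout. Thus \eqref{eq:pos} always holds, with $q=m^{-1/2}$ and $\omega=\sigma(-\sqrt m-L\beta')$.

\smallskip
\emph{ReLU.} We show that the last pass can start at a suitable network and barely move. Since all $x_i\ne0$, there is $v$ with $v^\top x_i\ne0$ for all $i$. Take the first such $v$ in an enumeration of the rational vectors, and put
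\[
\omega=\frac{\min_i|v^\top x_i|}{2\max_i|v^\top x_i|},\qquad
U=\{\theta:\min_iQ_\theta(x_i)>\omega\max_iQ_\theta(x_i)\}.
\]
It suffices that the last pass outputs a point of $U$. The set $U$ is open, and it is invariant under multiplying any layer by a positive number. Let $\theta^\circ$ have columns $v,-v,0,\dots,0$ in $W_1$ and all other weights equal to $1/2$. Then $Q_{\theta^\circ}(x)$ is a positive multiple of $|v^\top x|$, so $\theta^\circ\in U$.

Condition also on the first $N-1$ passes. Let $y\ge0$ be a point in the support of the target $r(x_0)+\gamma Q_{k,N-1}(s_1,a')$ of the first tuple. Fix $\eta>0$ and a parameter $\bar\theta$ whose last layer lies in $(-1,1)^m$. With positive probability, $\|\theta_0-\bar\theta\|\le\eta$, all $L$ draws select the first tuple, and all $|y_l-y|\le\eta$. Work on this event, and put $\xi=\eta+|Q_{\bar\theta}(x_0)-y|$.

On bounded sets of parameters, $Q_\theta(x_0)$ is Lipschitz and $\nabla Q_\theta(x_0)$ is bounded. Also, $\Gamma$ does not increase the distance to $\theta_0$. So, as long as $\|\theta_{l-1}-\bar\theta\|\le1$,
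\[
\|\theta_l-\theta_0\|\le(1+C)\|\theta_{l-1}-\theta_0\|+C\xi,
\]
where $C$ is uniform over bounded sets of $\bar\theta$. Since $L$ is fixed, for small $\xi$ all iterates, and hence their average, equal $\bar\theta+O(\xi)$.

If $y>0$, obtain $\bar\theta\in U$ from $\theta^\circ$ by scaling $W_1$ so that $Q_{\bar\theta}(x_0)=y$. Then $\xi=\eta$, and the output lies in $U$ for small $\eta$.

If $y=0$, take $\bar\theta=\tau\theta^\circ$ and $\eta=\tau^2$. Then $\xi=\tau^2+\tau^DQ_{\theta^\circ}(x_0)=O(\tau^2)$. The output is $\tau(\theta^\circ+O(\tau))$, which lies in $U$ for small $\tau>0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:move}}

\begin{proof}
For a parameter $\lambda$ and a unit vector $e$, put $g_i=\langle e,\psi_\lambda(x_i)\rangle$, with positive and negative parts $g_i^\pm$. Define the function of the batch
\[
S(\lambda,e)=\sum_{i<n}(\omega g_i^+-g_i^-).
\]
On the event \eqref{eq:pos}, we have $n\langle e,d_k\rangle\ge qS(\lambda_k,e)$ and $\|d_k\|\le qM_g$. By Lemma \ref{lem:critic}, it is therefore enough to find $c'>0$ such that $\mathbb P_\lambda(S(\lambda,e)>c')>0$ for all $\lambda\in\Lambda_0$ and all unit $e$. We then take $c=c'/(nM_g)$.

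Suppose there is no such $c'$. Then there are $\lambda^{(l)}\in\Lambda_0$ and unit vectors $e^{(l)}$ with $S(\lambda^{(l)},e^{(l)})\le1/l$ almost surely. Pass to a subsequence converging to some $(\lambda,e)$. The laws of the batch under different parameters $z$ have positive densities $\prod_{i<n}\pi_z(a_i|s_i)$ with respect to one common measure, so they have the same null sets. Since $S$ is continuous in $(\lambda,e)$ for each batch,
\begin{equation}\label{eq:neg}
S(\lambda,e)\le0\quad\text{almost surely.}
\end{equation}

At each $(\lambda^{(l)},e^{(l)})$, Assumption \ref{a1}(ii) and (iii) give
\[
\mu_f\le(1-\gamma)\sum_{i\ge0}\gamma^i\,\E g_i^2\le\sum_{i<n}\E g_i^2+M_g^2\gamma^n.
\]
The integrands in the finite sum are bounded by $M_g^2$ and converge pointwise. The densities also converge pointwise, hence in $L^1$ by Scheff\'e's lemma. So at $(\lambda,e)$ we still have $\sum_{i<n}\E g_i^2\ge\mu_f-M_g^2\gamma^n>0$.

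Let $i<n$ be the first index for which $g_i$ is not almost surely zero. Each $g_j$ has mean zero given the trajectory up to $s_j$. Thus $g_i>0$ with positive probability, and each later $g_j$ is nonnegative with positive conditional probability, whatever came before. With positive probability all of this happens together, and then $S(\lambda,e)\ge\omega g_i>0$. This contradicts \eqref{eq:neg}.
\end{proof}

\end{document}
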